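\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{pn}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\spn}{\mathrm{span}}

\begin{document}

\title{\Large\textbf{Generalized Liquid Association Analysis without a Linear Signal: Minimax Rates for Subspace Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized liquid association analysis looks for sparse linear combinations of two random vectors whose association changes with a third. The subspace error bound of Li, Zeng and Zhang requires this change to have a linear trend of constant size. We remove that requirement. Let $\mu$ be the total strength of the association, linear or not, and let the link be a $\beta$-smooth function of $r_3\le4\beta$ unknown sparse indices. We estimate an $s_k$-sparse subspace of $\R^{p_k}$, $k=1,2$, at the rate
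\[
\sqrt{s_k\log(ep_k/s_k)}\left\{\frac1{\mu\sqrt n}+\frac1{n\mu^{2+r_3/(2\beta)}}\right\},
\]
under a sample size condition that is additive in the three sparsity levels. The conditioning variables may have any distribution with enough moments. For subspaces of equal dimension, we prove that the rate is minimax optimal and that, in the highly sparse regime, the sample size condition is necessary. The subspaces can thus be recovered at signal levels below the accuracy with which the link can be estimated. The upper bound follows from an oracle inequality that also contains the earlier bound for these subspaces. When boundedly many conditioning variables are active, the optimal rate is attained in polynomial time under a stronger sample size condition.
\end{abstract}

\section{Introduction}

\subsection{Motivation and problem formulation}

In a multimodal study, the association between two types of measurement often depends on a third. For example, the association between two brain proteins may vary with age. Li, Zeng and Zhang (2023) described this situation, for $X\in\R^{p_1}$, $Y\in\R^{p_2}$ and $Z\in\R^{p_3}$, by the model
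\begin{equation}\label{model}
g(Z)=\E(XY^T\mid Z)=\Gamma_1f(\Gamma_3^TZ)\Gamma_2^T .
\end{equation}
Here $\Gamma_k\in\R^{p_k\times r_k}$ has orthonormal columns and at most $s_k$ nonzero rows, the ranks $r_k$ are fixed, and the link $f$ is unknown. Their primary targets, and ours, are the spans of $\Gamma_1$ and $\Gamma_2$. The loss is $D(\widehat\Gamma,\Gamma)=\|P_{\widehat\Gamma}-P_\Gamma\|_F$, where $P_\Gamma$ is the projection onto $\spn(\Gamma)$.

Their method decomposes the sample version of $\Delta=\E(X\circ Y\circ Z)$, computed from $n$ i.i.d.\ observations. The tensor $\Delta$ is taken to have Tucker rank $(r_1,r_2,r_3)$ and $s_k$ nonzero slices in mode $k$. Write $s=s_1s_2s_3$ and $p=p_1p_2p_3$, and let $\lambda$ be the least nonzero singular value of the matricizations $\Delta_k$. Their main theorem (Theorem 2 of the arXiv version) assumes that
\begin{itemize}
\item[(A1)] each $X_iY_j$ is bounded and each $Z_l$ is sub-Gaussian;
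\item[(A2)] $\lambda>\max\{C\sqrt{s\log p/n},\,C'\}$.
\end{itemize}
It bounds the errors for $\Delta$ and for the subspaces by $C\sqrt{s\log p/n}$.

Assumption (A2) excludes much of model \eqref{model}, because $\Delta$ records only the linear trend of $g$. An association that peaks in middle age and fades at both ends may have $\Delta=0$. Associations whose size tends to zero are excluded as well. We ask what signal is really needed to estimate $\Gamma_1$ and $\Gamma_2$, and how the best possible error depends on it.

\subsection{Related work}

Liquid association was introduced by Li (2002). For sparse matrices and tensors observed in Gaussian noise, Yang, Ma and Buja (2016) and Zhang and Han (2019) obtained optimal rates that are additive in the sparsity levels. Tang, Han and Zhang (2026) and Oliveira, Rico and Thompson (2026) gave optimal estimators of cumulant and moment tensors. A better estimator of $\Delta$, however, is of no help when $\Delta$ is degenerate.

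In sufficient dimension reduction, Lin, Li, Huang and Liu (2021) studied minimax rates for sparse sliced inverse regression. Their rate has the form of the first term of ours. Dalalyan, Juditsky and Spokoiny (2008) estimated an index space by using a maximum over many test functions, an idea that we also use. Nagler, Claeskens and Gijbels (2025) reduced the conditioning variables in conditional dependence models. The last two papers concern the analogue of $\Gamma_3$, which is a nuisance parameter here.

Our second term has relatives in three areas. Cai and Zhang (2018) found a rate of the same shape for one singular subspace of a rectangular matrix with independent noise. Chao and Swanson (2005) showed that estimation with many weak instruments is possible once their total strength dominates the square root of their number. For fixed dimensions and a known index, our consistency boundary is the separation rate of nonparametric testing (Guerre and Lavergne, 2002; Ingster and Suslina, 2003). These results do not cover model \eqref{model}, and we know of no earlier minimax theory for it that dispenses with (A2).

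We borrow several tools. They are estimated and split-sample instruments (Newey, 1990; Angrist and Krueger, 1995), the median of means (see Lugosi and Mendelson, 2019), maximal-volume selection (Goreinov and Tyrtyshnikov, 2001; Awerbuch and Kleinberg, 2008), and the leave-one-out leverage argument of Forster and Warmuth (2002). One lower bound adapts the heavy and light cells of closeness testing (Chan, Diakonikolas, Valiant and Valiant, 2014).

\subsection{Proposal and contributions}

We replace the coordinates of $Z$ in $\Delta$ by functions of $Z$ learned from a separate part of the sample. These functions are undersmoothed estimates of the link. They may be mostly noise, but they cause no bias in the subspaces, and their small correlation with the link is enough for the optimal rate.

Theorem \ref{thm:oracle} is an oracle inequality for an arbitrary finite family of such functions. It needs no smoothness, and it implies the earlier bound for $\Gamma_1$ and $\Gamma_2$ under weaker assumptions. Theorem \ref{thm:main}, our main result, replaces (A2) by a condition on the total signal and gives the rate in the abstract. Theorem \ref{thm:poly} is a polynomial-time version. Theorem \ref{thm:lower} gives lower bounds for the rate and for both sample size conditions in Theorem \ref{thm:main}.

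Section 2 defines the signal, Section 3 gives the estimator, and Section 4 states the theory. Section 5 lists what remains open. All proofs are in the Appendix.

\section{Liquid Association beyond the Linear Trend}

\subsection{Total association}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. For functions of $Z$, the $L_2$ norm and inner product are $\|\cdot\|_P$ and $\langle\cdot,\cdot\rangle_P$.

\begin{definition}
The total association matrices are $S_1=\E(ff^T)$ and $S_2=\E(f^Tf)$, where $f=f(\Gamma_3^TZ)$.
\end{definition}

\begin{pn}\label{pn:signal}
Under model \eqref{model}, $\spn(\Gamma_1)$ is the smallest subspace that almost surely contains the columns of $g(Z)$ if and only if $S_1$ is nonsingular. The same holds for $\Gamma_2$, the rows, and $S_2$. Moreover, the $r_k$th singular value of $\Delta_k$ satisfies
\[
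\sigma_{r_k}^2(\Delta_k)\le\|\E(ZZ^T)\|\,\lambda_{\min}(S_k),\qquad k=1,2.
\]
\end{pn}

Nonsingularity of $S_1$ and $S_2$ therefore says only that the targets are well defined. When $\|\E(ZZ^T)\|$ is bounded, (A2) bounds their eigenvalues away from zero. The converse fails. If $Z$ is a standard normal scalar and $f(z)$ is a nonzero multiple of $\cos z-e^{-1/2}$, then $S_1>0$, while both $\Delta$ and $\E(XY^T)$ vanish.

\subsection{Instruments}

For every vector $b$ and every square-integrable function $h$, model \eqref{model} gives
\begin{equation}\label{inspan}
v(b,h)=\E\{X\,(b^TY)\,h(Z)\}/\|h\|_P\in\spn(\Gamma_1),
\end{equation}
with $0/0=0$. We call $(b,h)$ an instrument. Let $\cA_k\subset\R^{p_k}$, $k=1,2$, be finite sets of unit vectors, always taken to include the coordinate vectors. Let $\cH$ be a finite set of square-integrable functions. Form the matrix $\Psi$ with entries $a^Tv(b,h)$, whose rows are indexed by $a\in\cA_1$ and whose columns are indexed by $(b,h)\in\cA_2\times\cH$. Define
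\[
\omega=\inf_{\mathrm{rank}(\Psi')<r_1}\|\Psi-\Psi'\|_{\max},\qquad
\xi=\min_{u\in\spn(\Gamma_1),\,\|u\|=1}\ \max_{b,h}|u^Tv(b,h)|.
\]
The first quantity determines whether good instruments can be recognized, and the second measures how good they are. Neither decreases when the three sets are enlarged.

\section{Sparse Subspace Estimation}

\subsection{Selecting instruments}

Split the sample into four parts of size $n_0=\lfloor n/4\rfloor$, and fix an integer $t\ge1$ that sets the confidence level. A median of $K$ means is the median of the averages over $K$ disjoint blocks of size $\lfloor n_0/K\rfloor$. Write $[x]_B=\max\{-B,\min(x,B)\}$, with $[x/0]_B=B\,\mathrm{sign}(x)$. We describe the estimator of $\Gamma_1$. For $\Gamma_2$, exchange $X$ and $Y$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Subspace estimation by instrument selection.
\smallskip\hrule
\begin{description}
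\item[Input:] The data, the integers $r_1,s_1,t$, and the sets $\cA_1,\cA_2$.
\item[Step 1, candidates:] Choose $\cH$, using at most part 1. Let $K$ be the least odd integer not below $3\{\log(|\cA_1||\cA_2||\cH|)+t\}$, and let $B=\sqrt{n_0/K}$.
\item[Step 2, scaling:] For $h\in\cH$, let $\sigma_h$ be the least $\sigma\ge0$ for which the average of $[h(Z)/\sigma]_B^2$ over part 2 is at most $2$. Put $\tilde h=[h/\sigma_h]_B$.
\item[Step 3, selection:] On part 3, compute the median of $K$ means of each $(a^TX)(b^TY)\tilde h(Z)$, giving a matrix $\widehat\Psi$ indexed like $\Psi$. Find an $r_1\times r_1$ submatrix of largest absolute determinant. Let $(b_j,h_j)$, $j\le r_1$, index its columns.
\item[Step 4, estimation:] Let $K'$ be the least odd integer not below $\log(ep_1/s_1)+t$. On part 4, compute the median of $K'$ means of each $X_i(b_j^TY)\tilde h_j(Z)$. In this $p_1\times r_1$ matrix, keep the $s_1$ rows of largest norm and set the others to zero. Call the result $\widehat V$.
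\item[Output:] A matrix $\widehat\Gamma_1$ with $r_1$ orthonormal columns, supported on the kept rows, whose span contains the columns of $\widehat V$.
\end{description}
\hrule

\subsection{Learning instruments}\label{sec:learn}

Step 1 needs a smoother that works for every design distribution. Write $r=r_3$, and consider data $(T_i,R_i)\in\R^r\times\R$. Let $\ell=\lceil\beta\rceil-1$, and let $q$ be the dimension of the space of polynomials of degree at most $\ell$ on $\R^r$.

Fix an integer $J\ge1$. For $\iota\in\mathbb Z^r$, give the cube $\iota+[0,1)^r$ the depth
\[
J_\iota=J-\lceil3\log_2(1+\|\iota\|)\rceil .
\]
Its dyadic subcubes of side $2^{-j}$, $0\le j\le J_\iota$, are called cells of level $j$. For a point $x$ in this cube, a weight vector $w$ is \emph{exact at level $j$} if it is supported on the observations in the level-$j$ cell of $x$, and $\sum_iw_i\pi(T_i)=\pi(x)$ for all polynomials $\pi$ of degree at most $\ell$. Define $w(x)$ by the first of the following rules that applies.
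\begin{enumerate}
\item If some exact vector at level $J_\iota\ge0$ has $\|w\|\le1$, take the one of least Euclidean norm.
\item If some level $0\le j<J_\iota$ has an exact vector with $\|w\|_1\le q$, use the largest such $j$, and take the vector of least Euclidean norm with this property.
\item Take $w(x)=0$.
\end{enumerate}
In the first two cases we say that the cell used \emph{serves} $x$. The smoother is $\sum_iw_i(x)R_i$. Rule 1 is local polynomial regression. Rule 2 handles thinly populated regions, which may carry all of a weak signal.

If the law of the design is known, we may instead use the \emph{projection smoother}. It is $\sum_l\hat c_l\phi_l(x)$, where $\{\phi_l\}$ is an orthonormal basis, under that law, of the piecewise polynomials of degree at most $\ell$ on the finest cells, and $\hat c_l$ is the average of $R_i\phi_l(T_i)$.

To form $\cH$, take a finite set $\cG$ of $p_3\times r_3$ matrices and divide part 1 into $t$ groups of size $\lfloor n_0/t\rfloor$. For every group, $G\in\cG$, $a\in\cA_1$ and $b\in\cA_2$, smooth $(a^TX)(b^TY)$ against $G^TZ$. Include the result, as a function of $Z$, in $\cH$.

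\section{Theoretical Properties}

The letters $c$ and $C$ denote positive constants that depend only on the ranks and on $L$ and $\beta$ below, unless stated otherwise. Put
\[
d_k=s_k\{\log(ep_k/s_k)+t\},\qquad k=1,2.
\]

\begin{thm}[Oracle inequality]\label{thm:oracle}
Assume \eqref{model}, and let $\cH$ be fixed. Suppose that $\E\{(a^TX)^2(b^TY)^2\mid Z\}\le L^2$ for all $a\in\cA_1$ and $b\in\cA_2$. If $\omega\ge C\sqrt{K/n}$, then with probability at least $1-4e^{-t}$,
\[
D(\widehat\Gamma_1,\Gamma_1)\le\frac C\xi\sqrt{\frac{d_1}n}.
\]
\end{thm}

The number of candidates affects the sample size condition but not the error. Taking the coordinates of $Z$ as candidates recovers the earlier theorem.

\begin{cor}\label{cor}
Assume \eqref{model}, $\E(X_i^2Y_j^2\mid Z)\le L^2$ and $\E Z_l^2\le L^2$ for all $i,j,l$. Let $\Delta$ be as in Section 1.1, with $\lambda\ge C\sqrt{s\log p/n}$. Let $\cA_1,\cA_2,\cH$ consist of coordinates, and take $t=\lceil\gamma\log p\rceil$ for a fixed $\gamma>0$, on which $C$ may depend. Then Algorithm 1 runs in polynomial time and, with probability at least $1-Cp^{-\gamma}$,
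\[
D(\widehat\Gamma_k,\Gamma_k)\le C\lambda^{-1}\sqrt{s\log p/n},\qquad k=1,2.
\]
\end{cor}

The earlier bound on $\Delta$ itself needs no signal condition. For $n\ge C\log p$, it follows by applying Lemma \ref{lem:mom} to the vectorized $X\circ Y\circ Z$. The role of (A2) is thus confined to the subspaces. We replace it by the following assumptions, where $L\ge1$ and $\beta>0$.

\begin{itemize}
\item[(B1)] (Moments). For all unit vectors $a_k\in\R^{p_k}$ with at most $s_k$ nonzero entries, $\E\{(a_1^TX)^2(a_2^TY)^2\mid Z\}\le L^2$ and $\E|a_3^TZ|^{2+6\beta}\le L^{2+6\beta}$.
\item[(B2)] (Smoothness). For all unit vectors $x,y$, the function $x^Tfy$ lies in the H\"older ball $\mathcal C^\beta(L)$. That is, its derivatives of orders $0,\dots,\ell$ have Frobenius norm at most $L$, and the last is $(\beta-\ell)$-H\"older with constant $L$.
\item[(B3)] (Total signal). The eigenvalues of $S_1$ and $S_2$ lie in $[\mu^2,\kappa^2\mu^2]$, where $0<\mu\le1$ and $1\le\kappa\le L/\mu$.
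\end{itemize}

Assumption (B1) allows heavy tails and does not require $Z$ to have a density. Its first part holds if $(X,Y)$ is conditionally centered normal with bounded covariance. Unlike (A1), it restricts linear combinations; Theorem \ref{thm:poly}(a) avoids this. By (B2), the upper bound in (B3) always holds with $\kappa=L/\mu$.

Define the effective dimension of the link and the effective sample size by
\[
m=t\mu^{-r_3/\beta},\qquad N=\frac{(n\mu^2)^2}{n\mu^2+m},
\]
and the total complexity by
\[
d=s_1\log\frac{e\kappa p_1}{s_1}+s_2\log\frac{e\kappa p_2}{s_2}+1\{p_3>r_3\}\,s_3\log\frac{ep_3}{s_3\mu}+t.
\]

The tuning uses a small constant $\eta>0$. Let $J$ be the least positive integer with $2^{-J\beta}\le\eta\mu$. Let $\cG$ be a net, of Frobenius radius $(\eta\mu)^{2/\min(\beta,1)}$, of the matrices with $r_3$ orthonormal columns and at most $s_3$ nonzero rows. If $p_3=r_3$, take $\cG=\{I\}$ instead. Each net is a subset of the set it covers and is built, with least cardinality, separately on each support.

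\begin{thm}[Non-asymptotic error bound]\label{thm:main}
Assume \eqref{model} and (B1)--(B3). Let $\cA_k$ be an $(\eta/\kappa)$-net of the $s_k$-sparse unit vectors, and form $\cH$ as in Section \ref{sec:learn}. If $N\ge Cd$ and $n\ge Cm$, then with probability at least $1-Ce^{-t}$,
\begin{equation}\label{rate}
D(\widehat\Gamma_k,\Gamma_k)\le C\sqrt{\frac{d_k}N}
\asymp\sqrt{d_k}\left\{\frac1{\mu\sqrt n}+\frac{\sqrt t}{n\mu^{2+r_3/(2\beta)}}\right\},\qquad k=1,2.
\end{equation}
The condition $n\ge Cm$ can be omitted if $\beta\ge r_3/4$. For every $\beta>0$, it can also be omitted if the law of $Z$ is known and the projection smoother is used.
\end{thm}

For constant $\mu$ and $t\asymp\log p$, the error is $O(\sqrt{s_k\log p/n})$ once $n\ge C(s_1+s_2+s_3)\log p$, even if $\Delta=0$. The nets in Theorem \ref{thm:main} have exponential size. Smaller ones suffice when few conditioning variables are active, as when $Z$ is age.

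\begin{thm}[Polynomial time]\label{thm:poly}
Assume \eqref{model}, (B2) and (B3), and let $s_3$ be fixed, with constants allowed to depend on it. Put $K_0=\log(p/\mu)+t$, and suppose that
\[
\epsilon_n=\frac{s_1s_2(K_0+\sqrt{mK_0})}{n\mu^2}\le c.
\]
Suppose also that $n\ge Cm$ or $\beta\ge r_3/4$. There are estimators, computable in time polynomial in $n$ and $p$, for which the following hold for $k=1,2$ with probability at least $1-Ce^{-t}$.
\begin{itemize}
\item[(a)] If (B1) holds for coordinate vectors, then $D(\widehat\Gamma_k,\Gamma_k)\le C\sqrt{\epsilon_n}$.
\item[(b)] If (B1) holds in full, then \eqref{rate} holds.
\end{itemize}
\end{thm}

The moment condition in (a) follows from (A1). For constant $\mu$ and $t\asymp\log p$, we have $\epsilon_n\asymp s\log p/n$. Part (a) then gives the earlier bound at the earlier sample size, without (A2).

We turn to lower bounds. Let $\mathcal P$ be the class of distributions satisfying \eqref{model} and (B1)--(B3). Call $\epsilon$ a \emph{lower rate} for $\Gamma_k$ if
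\[
\inf_{\widehat\Gamma_k}\ \sup_{\mathcal P}\ \Pr\big\{D(\widehat\Gamma_k,\Gamma_k)\ge c\min(1,\epsilon)\big\}\ge1/4 .
\]

\begin{thm}[Minimax lower bounds]\label{thm:lower}
Let $L$ and $\kappa$ be sufficiently large constants, on which $c$ may depend. Let $t=1$, $\mu\le c$, $r_1=r_2<\min(s_1,s_2)$, and $k\in\{1,2\}$.
\begin{itemize}
\item[(a)] $\sqrt{d_k/N}$ is a lower rate for $\Gamma_k$.
\item[(b)] Suppose that $s_l\le p_l^{1/3}$ for $l=1,2$, and that either $p_3=r_3$ or $r_3<s_3\le p_3^{1/3}$. If $N\le cd$, then $1$ is a lower rate for $\Gamma_k$.
\item[(c)] If $m\ge n$, then $\sqrt{m/n}\,\sqrt{d_k/N}$ is a lower rate for $\Gamma_k$.
\end{itemize}
Parts (a) and (b) hold even if $Z$ is known to be standard normal.
\end{thm}

For $t=1$, part (a) matches \eqref{rate} with no logarithmic gap. Part (b) shows that $N\ge Cd$ is necessary up to its constant, including the term $s_3\log(1/\mu)$. Part (c) shows that \eqref{rate} fails for an unknown design when $m/n\to\infty$ and $d_k/N\to0$.

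For an illustration, take $p_3=r_3\le4\beta$ and $d_1\asymp d_2$ in the setting of Theorem \ref{thm:lower}. Uniformly consistent estimation is then possible exactly when
\[
\mu\gg(d/n)^{1/2}+(d/n^2)^{\beta/(4\beta+r_3)};
\]
for sufficiency, let $t$ grow slowly. With a Lipschitz function of age and bounded $d$, this boundary is $n^{-2/5}$. The minimax error for the link itself has the larger order $n^{-1/3}$ (Stone, 1982).

\section{Discussion}

The subspaces in model \eqref{model} can be estimated without a linear trend and without an accurate estimate of the link. The smoothness of the link affects the rate only when $n\mu^2<m$.

Three questions remain open. We do not know whether a polynomial-time method can attain \eqref{rate} throughout the range of Theorem \ref{thm:main}. We have no upper bound matching Theorem \ref{thm:lower}(c), which matters only for an unknown design with $\beta<r_3/4$. We have also not shown that $N\ge Cd$ is necessary for dense nuisance directions. This article does not treat the estimation of $\Gamma_3$ or the numerical performance of the methods.

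\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{pn:signal}}

For $u=\Gamma_1x$ we have $\E\|u^Tg(Z)\|^2=x^TS_1x$, which proves the first claim. By Cauchy--Schwarz, $\|\E\{\psi(Z)Z\}\|^2\le\|\E(ZZ^T)\|\,\|\psi\|_P^2$. Apply this to each entry of $u^Tg$ and sum, to get $\|u^T\Delta_1\|^2\le\|\E(ZZ^T)\|\,x^TS_1x$. The columns of $\Delta_1$ lie in $\spn(\Gamma_1)$, so minimizing over unit $x$ gives the inequality. Mode 2 is symmetric. \qed

\subsection{Proofs of Theorem \ref{thm:oracle} and Corollary \ref{cor}}

Consider a variable with second moment at most $\nu^2$, and an odd $K\le n_0$. Each block average deviates from the mean by more than $x\nu\sqrt{2K/n_0}$ with probability at most $x^{-2}$. The median does so only if half of the blocks do. Hence
\begin{equation}\label{mom}
\Pr\big(|\text{median of means}-\text{mean}|>x\nu\sqrt{2K/n_0}\big)\le(2/x)^K .
\end{equation}

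\begin{lem}\label{lem:mom}
Let a random $p_1\times r_1$ matrix have entries with second moments at most $\nu^2$, and mean $V$ with at most $s_1$ nonzero rows. If $K'\le n_0$, the procedure in Step 4 gives $\|\widehat V-V\|_F\le C\nu\sqrt{d_1/n}$ with probability at least $1-e^{-t}$.
\end{lem}

\begin{proof}
Let $U$ be the matrix of errors before rows are discarded, and let $\sigma^2=2\nu^2K'/n_0$. Since $K'\ge3$, integrating \eqref{mom} gives $\E(U_{ij}^2-4e^2\sigma^2)_+\le8e^2\sigma^2e^{-K'}$. By Markov's inequality, the sum of these positive parts is at most $Cs_1\sigma^2$ with probability at least $1-e^{-t}$. On that event, any $2s_1$ rows of $U$ have total squared norm at most $Cs_1\sigma^2$. The matrix $\widehat V$ is closest to $V+U$ among matrices with at most $s_1$ nonzero rows. Thus
$\|\widehat V-V\|_F^2\le2\langle U,\widehat V-V\rangle\le C\sqrt{s_1}\,\sigma\|\widehat V-V\|_F$.
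\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
We have $|a^Tg(Z)b|\le L$, so $\omega\le\|\Psi\|_{\max}\le L$. The hypothesis therefore ensures $K,K'\le n_0$. Let $\tau=C_1\sqrt{K/n}$ with $C_1$ large. By the hypothesis, we may take $\tau/\omega$ to be as small a constant as needed.

\emph{Scaling.} We may suppose $\|h\|_P>0$. The population and sample means of $[h/\sigma]_B^2$ are continuous and nonincreasing in $\sigma\ge0$. The population mean is at most $1$ at $\sigma=\|h\|_P$. If it ever exceeds $4$, fix $\sigma_*$ at which it equals $4$. The summands lie in $[0,n_0/K]$. By Chernoff's bounds, the sample mean is at most $2$ at $\|h\|_P$ and exceeds $2$ at $\sigma_*$, except with probability $2e^{-K/3}$. So, with probability at least $1-2e^{-t}$,
\[
\theta_h:=\sigma_h/\|h\|_P\le1\quad\text{and}\quad\|\tilde h\|_P\le2\qquad\text{for all }h\in\cH .
\]
Condition on part 2 and this event. Then $\Pr(|\tilde h|=B)\le4/B^2$, and
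\[
\E|h-\sigma_h\tilde h|\le\E\big(|h|\,1\{|\tilde h|=B\}\big)\le2\|h\|_P/B .
\]
Let $\tilde v(b,h)=\E\{X(b^TY)\tilde h(Z)\}$, which lies in $\spn(\Gamma_1)$, and let $\widetilde\Psi$ have entries $a^T\tilde v(b,h)$. We obtain
\begin{equation}\label{clip}
\|\Psi-\widetilde\Psi\,\mathrm{diag}(\theta_h)\|_{\max}\le2L/B\le\tau .
\end{equation}
Since $\theta_h\le1$, every matrix of rank below $r_1$ is at max-distance at least $\omega-\tau\ge\omega/2$ from $\widetilde\Psi$. In particular, $\widetilde\Psi$ has rank $r_1$.

\emph{Selection.} By \eqref{mom} and a union bound, $\|\widehat\Psi-\widetilde\Psi\|_{\max}\le\tau$ with probability at least $1-e^{-t}$. Let $\Lambda_j$ be the largest absolute $j\times j$ minor of $\widetilde\Psi$, with $\Lambda_0=1$. For $1\le j\le r_1$, take rows $I$ and columns $I'$ attaining $\Lambda_{j-1}$. The matrix $\widetilde\Psi_{:,I'}\widetilde\Psi_{I,I'}^{-1}\widetilde\Psi_{I,:}$, taken as zero if $j=1$, has rank $j-1$. By the Schur complement formula, it differs entrywise from $\widetilde\Psi$ by at most $\Lambda_j/\Lambda_{j-1}$. Hence $\Lambda_j/\Lambda_{j-1}\ge\omega/2$.

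Take any $r_1\times r_1$ matrix formed from rows and columns of $\widetilde\Psi$, with repetitions allowed and with columns multiplied by numbers in $[0,1]$. An entrywise perturbation of size $\tau$ changes its determinant by at most
\[
C\sum_{l=1}^{r_1}\tau^l\Lambda_{r_1-l}\le C\Lambda_{r_1}\sum_{l=1}^{r_1}(2\tau/\omega)^l\le\Lambda_{r_1}/4 .
\]
It follows that the selected minor of $\widetilde\Psi$ has absolute value at least $\Lambda_{r_1}/2$. By \eqref{clip}, it also follows that replacing one of its columns by a column of $\Psi$ gives absolute value at most $5\Lambda_{r_1}/4$.

Let $V$ have columns $\tilde v(b_j,h_j)$. These form a basis of $\spn(\Gamma_1)$. By \eqref{inspan} and Cramer's rule, each $v(b,h)$ is a combination of them with coefficients at most $5/2$ in absolute value. For a unit vector $u\in\spn(\Gamma_1)$, this gives $\xi\le(5/2)\sqrt{r_1}\|u^TV\|$. Thus $\sigma_{r_1}(V)\ge c\xi$.

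\emph{Estimation.} Condition also on part 3. Since $(I-P_{\widehat\Gamma_1})\widehat V=0$,
\[
\sigma_{r_1}(V)D(\widehat\Gamma_1,\Gamma_1)/\sqrt2\le\|(I-P_{\widehat\Gamma_1})V\|_F\le\|\widehat V-V\|_F .
\]
Apply Lemma \ref{lem:mom} with $\nu=2L$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here $\Psi$ is $\Delta_1$ with its nonzero columns multiplied by numbers not below $1/L$. It is supported on an $s_1\times s_2s_3$ block, and $\sigma_{r_1}(\Psi)\ge\lambda/L$. Hence $\omega\ge\lambda/(L\sqrt s)$ and $\xi\ge\lambda/(L\sqrt{s_2s_3})$. Apply Theorem \ref{thm:oracle} with $K\le C\log p$, and repeat for mode 2. Step 3 examines at most $p^{r_k}$ minors.
\end{proof}

\subsection{Two error bounds for the smoother}

The error of the smoother along a fixed direction can be much smaller than its total error. The following lemma makes this precise.

\begin{lem}\label{lem:smooth}
Let $T=G^TZ$ satisfy $\E(1+\|T\|)^{6\beta}\le C$. Suppose that $\E(R^2\mid Z)\le\nu^2$ with $\nu\ge1$, and that
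\[
\gamma(Z):=\E(R\mid Z)=F(T)+\zeta(Z),\qquad F\in\mathcal C^\beta(C).
\]
Let $\hat h$ be the smoother based on $n$ observations. Put $M=2^{Jr}$ and $b_J^2=M^{-2\beta/r}+J\|\zeta\|_P^2$. If $M\le n$, then for every fixed function $\psi$ of $Z$,
\begin{align}
\E\|\hat h-\gamma\|_P^2&\le C(b_J^2+\nu^2M/n),\label{strong}\\
\E\langle\psi,\hat h-\gamma\rangle_P^2&\le C\|\psi\|_P^2\,(b_J^2+\nu^2\sqrt M/n).\label{weak}
\end{align}
The projection smoother satisfies both bounds without the condition $M\le n$.
\end{lem}

\begin{proof}
There are at most $CM$ cells, and each point lies in at most $J+1$ of them. If $\iota(T)$ indexes the unit cube containing $T$, the moment condition gives
\begin{equation}\label{tail}
\E\,2^{-2\beta J_{\iota(T)}}\le CM^{-2\beta/r}.
\end{equation}
Let $\bar h=\sum_iw_i\gamma(Z_i)$. Add an independent point $Z_0$ to the design, and compute weights for each of the $n+1$ points from the other $n$. The rules are symmetric in the observations. An expectation at $Z_0$ therefore equals the expected average over all $n+1$ points. Write $\gamma_l=\gamma(Z_l)$ and $\zeta_l=\zeta(Z_l)$, and call $\gamma_l-\sum_{i\ne l}w_i\gamma_i$ the bias at point $l$.

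\emph{Rule 1.} In a finest cell $Q$, let $\Pi$ be the hat matrix of polynomial regression on all its points, so that $\mathrm{tr}\,\Pi\le q$. A vector $w$ is exact for point $l$ when the vector with entry $1$ at $l$ and entries $-w_i$ elsewhere lies in $\ker\Pi$. Such a vector exists if and only if $\Pi_{ll}<1$. The shortest has
\[
w_i=\Pi_{li}/(1-\Pi_{ll}),\qquad\|w\|^2=\Pi_{ll}/(1-\Pi_{ll}).
\]
So $Q$ serves exactly the points with $\Pi_{ll}\le1/2$, which are all but at most $2q$ of its points. Over the served points, $\sum\|w\|^2\le2q$. By Taylor's theorem, their squared biases sum to at most
\[
4\|(I-\Pi)(\gamma_l)_{T_l\in Q}\|^2\le C\sum_{T_l\in Q}(2^{-2\beta J_\iota}+\zeta_l^2).
\]

\emph{Rule 2.} In a cell $Q$ of level $j<J_\iota$, consider the vectors of monomials evaluated at its points. Choose among them a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of these with coefficients in $[-1,1]$. Hence at most $q$ points of $Q$ lack an exact vector with $\|w\|_1\le q$. A point served by $Q$ has failed in one of the $2^r$ children of $Q$. So $Q$ serves at most $2^{r+1}q$ points. Each has $\|w\|^2\le q^2$, and squared bias at most $C(2^{-2\beta j}+\sum_{T_i\in Q}\zeta_i^2)$.

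\emph{Rule 3.} An unserved point has squared bias at most $C(1+\zeta_l^2)$. A unit cube with $J_\iota\ge0$ contains at most $2q$ such points. If $J_\iota<0$, we use $1\le2^{-2\beta J_\iota}$.

Add these contributions and use \eqref{tail}. With $a=\max(r/2,r-2\beta)$,
\[
\E\|\bar h-\gamma\|_P^2\le Cb_J^2+\frac Cn\sum_\iota\sum_{0\le j\le J_\iota}2^{j(r-2\beta)}
\le Cb_J^2+\frac{C2^{Ja}}n\sum_\iota(1+\|\iota\|)^{-3a}.
\]
The series converges because $3a>r$. Also $2^{Ja}\le\sqrt M+nM^{-2\beta/r}$ because $M\le n$. The bias thus satisfies the bounds required in both \eqref{strong} and \eqref{weak}.

For the noise, the counts above show that every cell $Q$ satisfies
\[
\E\big[\|w(T_0)\|^21\{Q\text{ serves }T_0\}\big]\le C/n .
\]
Summing over cells gives $\E\|\hat h-\bar h\|_P^2\le C\nu^2M/n$, which proves \eqref{strong}. Next let $y_Q$ be the expectation, over $Z_0$ alone, of $\psi(Z_0)w(T_0)1\{Q\text{ serves }T_0\}$. This vector is supported on the observations in $Q$. By Cauchy--Schwarz, $\E\|y_Q\|^2\le C\|\psi1\{T\in Q\}\|_P^2/n$. Therefore
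\[
\E\langle\psi,\hat h-\bar h\rangle_P^2\le\nu^2\E\Big\|\sum_Qy_Q\Big\|^2
\le\nu^2(J+1)\sum_Q\E\|y_Q\|^2\le\frac{C\nu^2(J+1)^2\|\psi\|_P^2}n .
\]
Since $(J+1)^2\le C\sqrt M$, this proves \eqref{weak}.

The mean of the projection smoother is the $L_2$ projection of $\gamma$ onto a space of dimension at most $CM$. It is within $Cb_J$ of $\gamma$, by Taylor's theorem and \eqref{tail}. The variance along any unit function is at most $\nu^2/n$. Both bounds follow.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:poly}}

Call $\cA_k$ \emph{$\alpha_k$-rich} if, for every unit $x\in\R^{r_k}$, there are $a\in\cA_k$ and $\alpha'\in[\alpha_k,1]$ with $\|\Gamma_k^Ta/\alpha'-x\|\le\eta/\kappa$.

\begin{lem}\label{lem:rich}
Assume \eqref{model}, (B2), (B3), the condition on $Z$ in (B1), and the moment condition of Theorem \ref{thm:oracle}. Let $\cA_k$ be $\alpha_k$-rich for $k=1,2$, and form $\cH$ as in Section \ref{sec:learn}. Put
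\[
\alpha=\alpha_1\alpha_2,\qquad\rho^2=\frac{n\alpha^2\mu^2}{n\alpha^2\mu^2+m},\qquad N_\alpha=n\alpha^2\mu^2\rho^2 .
\]
If $N_\alpha\ge CK$ and $n\ge Cm$, then $D(\widehat\Gamma_k,\Gamma_k)\le C\alpha_k\sqrt{d_k/N_\alpha}$ for $k=1,2$, with probability at least $1-Ce^{-t}$. The condition $n\ge Cm$ can be omitted if $\beta\ge r_3/4$ or if the projection smoother is used.
\end{lem}

\begin{proof}
We treat $k=1$. We fix $\eta$ first and the constants in the hypotheses afterwards. Since $K\ge t$, the first hypothesis gives
\begin{equation}\label{enough}
n\alpha^2\mu^2\ge\sqrt{Ctm}=\sqrt C\,t\mu^{-r_3/(2\beta)} .
\end{equation}
If $\beta\ge r_3/4$, this implies $n\ge\sqrt C\,m$. In the rest of the proof, $C_\eta$ may depend on $\eta$, while $C$ does not. Note that $tM\le C_\eta m$.

Rotate $\Gamma_1$ so that $S_1=\mathrm{diag}(\mu_i^2)$, with $\mu_i\ge\mu$. Richness gives $a_i\in\cA_1$, $b_j\in\cA_2$ and numbers $\alpha_{1i}\ge\alpha_1$, $\alpha_{2j}\ge\alpha_2$ such that
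\[
x_i=\Gamma_1^Ta_i/\alpha_{1i},\qquad y_j=\Gamma_2^Tb_j/\alpha_{2j}
\]
are within $\eta/\kappa$ of the $i$th and $j$th coordinate vectors. The response $R_{ij}=(a_i^TX)(b_j^TY)/(\alpha_{1i}\alpha_{2j})$ has conditional second moment at most $L^2/\alpha^2$. Its conditional mean is $\gamma_{ij}=x_i^Tfy_j$. By (B3),
\begin{equation}\label{near}
\|\gamma_{ij}-f_{ij}\|_P\le C\eta\mu,\qquad\|\gamma_{ij}\|_P\le C\mu_i .
\end{equation}

Take $G\in\cG$ closest to $\Gamma_3$ within the net for its support. If $p_3=r_3$, we may assume $G=\Gamma_3=I$, since the H\"older ball is rotation invariant. By (B1) and (B2), replacing $\Gamma_3$ by $G$ changes $\gamma_{ij}$ by a function $\zeta$ with $\|\zeta\|_P\le C(\eta\mu)^2$. Since $J\le C\log\{2/(\eta\mu)\}$, we get $b_J\le C\eta\mu$.

Let $h_{ij}$ be the smoother of $R_{ij}$ against $G^TZ$ in one group. It is a positive multiple of a member of $\cH$. Apply Lemma \ref{lem:smooth} with $\lfloor n_0/t\rfloor$ observations and $\nu=L/\alpha$. By \eqref{enough}, the noise term in \eqref{weak} is at most $\eta^2\mu^2$. Markov's inequality shows that, with probability at least $1-e^{-1}$, for all $i,i',j$,
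\begin{equation}\label{good}
|\langle\gamma_{i'j},h_{ij}-\gamma_{ij}\rangle_P|\le C\eta\mu\mu_{i'},\qquad\|h_{ij}\|_P\le C_\eta\mu_i/\rho .
\end{equation}
The groups are independent, so some group satisfies \eqref{good} with probability at least $1-e^{-t}$. Condition on part 1 and fix such a group.

Define the $r_1\times r_1$ matrix $W$ by $W_{i'i}=\mu_i^{-1}\sum_j\langle\gamma_{i'j},h_{ij}\rangle_P$. We have $\sum_j\langle f_{i'j},f_{ij}\rangle_P=\mu_i^21\{i=i'\}$. Together with \eqref{near} and \eqref{good}, this gives
\[
W=\mathrm{diag}(\mu_i)(I+U),\qquad\|U\|_{\max}\le C\eta .
\]
Fix $\eta$ so small that $\sigma_{r_1}(W)\ge\mu/2$ and $\|(x_1,\dots,x_{r_1})\|\le2$. We can also write
\[
W_{i'i}=\frac{a_{i'}^Tz_i}{\alpha_{1i'}},\qquad z_i=\sum_jc_{ij}\,v(b_j,h_{ij}),\qquad
c_{ij}=\frac{\|h_{ij}\|_P}{\mu_i\alpha_{2j}}\le\frac{C_\eta}{\rho\alpha_2}.
\]
Thus $W$ is obtained by multiplying $\Psi$ on the left and on the right by fixed matrices. Replacing $\Psi$ by a matrix $\Psi'$ of rank below $r_1$ makes the product singular, and changes each entry by at most $C_\eta\|\Psi-\Psi'\|_{\max}/(\rho\alpha)$. Hence $\omega\ge c\alpha\rho\mu$.

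Moreover, $W=(x_1,\dots,x_{r_1})^T\Gamma_1^T(z_1,\dots,z_{r_1})$, so $\sigma_{r_1}(z_1,\dots,z_{r_1})\ge\mu/4$. Every unit $u\in\spn(\Gamma_1)$ therefore has $|u^Tz_i|\ge c\mu$ for some $i$. This gives $\xi\ge c\alpha_2\rho\mu$. We have shown that $n\omega^2\ge cN_\alpha$ and $n\xi^2\ge cN_\alpha/\alpha_1^2$. Theorem \ref{thm:oracle} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The vector $\Gamma_kx$ is $s_k$-sparse, so $\cA_k$ is $1$-rich. A subset of a bounded ball in $\R^j$ has an $\epsilon$-net of size at most $(C/\epsilon)^j$, and there are at most $(ep_k/s_k)^{s_k}$ supports. Since $|\cH|\le t|\cA_1||\cA_2||\cG|$, we get $K\le Cd$. Apply Lemma \ref{lem:rich}, noting that $N_1=N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
(a) Put $\alpha_k=(r_ks_k)^{-1/2}$, and let $\cA_k$ be an $(\alpha_k\eta/\kappa)$-net of the $r_k$-sparse unit vectors. The ranks and $s_3$ are fixed, so the required moment bounds follow from the coordinatewise ones by Minkowski's inequality.

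To check richness, let $A$ be an $r_k\times r_k$ submatrix of $\Gamma_k$ with largest absolute determinant. By Cramer's rule, $\|\Gamma_kA^{-1}\|_{\max}\le1$. So $\|A^{-1}\|=\|\Gamma_kA^{-1}\|\le1/\alpha_k$. For a unit vector $x$, place $(A^T)^{-1}x$ on the rows of $A$ and normalize it. The resulting $r_k$-sparse vector $a$ has $\Gamma_k^Ta=\alpha'x$ with $\alpha'\in[\alpha_k,1]$. Its nearest net point shows that $\cA_k$ is $\alpha_k$-rich.

Since $\kappa\le L/\mu$, we have $K\le CK_0$. Also $\alpha_k^2d_k\le CK_0$ and $K_0/N_\alpha\le C(\epsilon_n+\epsilon_n^2)$. Lemma \ref{lem:rich} gives (a).

(b) Apply (a) to half of the data. This gives pilots $\check\Gamma_k$ with at most $s_k$ nonzero rows and $D(\check\Gamma_k,\Gamma_k)\le1/2$. Then $\sigma_{r_k}(\Gamma_k^T\check\Gamma_k)\ge1/2$. An $\{\eta/(2\kappa)\}$-net of the unit sphere of $\spn(\check\Gamma_k)$ is therefore $(1/2)$-rich, and its members are $s_k$-sparse. Use these nets on the other half. Again $K\le CK_0$, and $N_{1/4}\asymp N\ge N_\alpha$. Lemma \ref{lem:rich} gives \eqref{rate}.

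The hypotheses imply $t\le n$ and $\mu^{-2}\le n$. So all sets above have polynomial size, and Step 3 examines polynomially many minors. Each evaluation of the smoother solves at most $J+1$ convex quadratic programs.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

By symmetry, take $k=1$. Write $r=r_3$.

\emph{The distributions.} In each mode $l$, reserve $r_l-1$ coordinates and use their coordinate vectors as the last columns of $\Gamma_l$. The first columns are unit vectors $u,v,w$ on the remaining $p_l'=p_l-r_l+1$ coordinates, with at most $s_l'=s_l-r_l+1$ nonzero entries. Let $Z$ be standard normal. Given $Z$, let $(X,Y)$ have the following density with respect to the standard normal law:
\begin{equation}\label{tilt}
\big\{1+eF(\Gamma_3^TZ)\sin(u^TX)\sin(v^TY)\big\}\prod_{i\ \mathrm{reserved}}(1+e\mu\sin X_i\sin Y_i).
\end{equation}
For standard normal $X$,
\[
\E\{X\sin(u^TX)\}=e^{-1/2}u,\qquad\E\{\sin(u^TX)\sin(u'^TX)\}=e^{-1}\sinh(u^Tu').
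\]
So \eqref{model} holds with $f=\mathrm{diag}(F,\mu,\dots,\mu)$. The reserved coordinates of $(X,Y)$ are independent of the rest and have a fixed law. We omit them when computing divergences, and write $P_0$ for the standard normal law of the rest.

Partition $[0,1]^r$ into $M=\delta^{-r}$ cubes with corners $x^{(j)}$, where $1/\delta=\lfloor\mu^{-1/\beta}\rfloor$. Then $M\asymp m$. Fix a nonzero smooth function $A$ with compact support in $(0,1)^r$, and let $\varphi$ be the standard normal density. For $\theta\in\R^M$ put
\[
F_\theta(x)=\frac{c_\delta\mu}{\varphi(x_1)}\sum_j\theta_j(\partial_1A)\Big(\frac{x-x^{(j)}}\delta\Big).
\]
The summands have disjoint supports. We can thus choose $c_\delta\asymp1$ so that $\|F_\theta\|_P=\mu$ for all $\theta\in\{\pm1\}^M$. For such $\theta$, we have $|F_\theta|\le C\mu$ and $F_\theta\in\mathcal C^\beta(C)$, with constants free of $L$. For small $\mu$, each factor in \eqref{tilt} and their product lie in $[1/2,2]$. These distributions therefore belong to $\mathcal P$. We give $\theta$ independent uniform signs.

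\emph{Part (a).} Fix $v$ and $w$, and let $\bar P_u$ be the law of the sample averaged over $\theta$. Given the design, the cubes are independent. In a cube containing $j$ observations, the conditional density is
\[
\pi_u=\frac12\prod_{i\le j}\{1+\psi_i(u)\}+\frac12\prod_{i\le j}\{1-\psi_i(u)\}=\sum_{|S|\ \mathrm{even}}\ \prod_{i\in S}\psi_i(u).
\]
Here $\psi_i(u)$ is $\sin(u^TX)\sin(v^TY)$ at observation $i$, multiplied by a number of size at most $C\mu$. Under $P_0$ the $\psi_i$ are independent and centered, so terms with different $S$ are orthogonal. Telescoping each product gives
\begin{equation}\label{even}
\int(\pi_u-\pi_{u'})^2dP_0\le\|u-u'\|^2\sum_{l\ge2}\binom jl(C\mu^2)^l\le Cj(j-1)\mu^4e^{Cj\mu^2}\|u-u'\|^2 .
\end{equation}

By convexity, the Kullback--Leibler divergence in this cube is at most $Cj\mu^2\|u-u'\|^2$. It is also at most $Cj(j-1)\mu^4\|u-u'\|^2$. If $j\mu^2>1$, this follows from the first bound. If $j\mu^2\le1$, it follows from \eqref{even}, because $\pi_{u'}\ge\prod_i\{1-\psi_i(u')^2\}^{1/2}\ge c$. Each cube has probability at most $C/M$. Summing over cubes and averaging over the design yields
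\[
\mathrm{KL}(\bar P_u,\bar P_{u'})\le C\min(n\mu^2,n^2\mu^4/M)\|u-u'\|^2\le CN\|u-u'\|^2 .
\]

Since $s_1>r_1$, the sparse Varshamov--Gilbert construction, with signs, gives at least $\max(2,e^{cd_1})$ unit vectors $z\in\R^{p_1-r_1}$ that are $(s_1-r_1)$-sparse and pairwise at distance at least $c$. Take $u=(\sqrt{1-\epsilon^2},\epsilon z^T)^T$, where $\epsilon^2=c'\min(1,d_1/N)$ and $c'$ is small. The subspaces are separated by $c\epsilon$. The pairwise divergences are at most a small multiple of the logarithm of their number. By Fano's inequality, or Pinsker's when that number is bounded (Tsybakov, 2009, Chapter 2), every test errs with probability at least $1/3$ under some $\bar P_u$. This proves (a).

\emph{Part (b).} Fix $u$, and draw $v$ and $w$ from priors specified below, independently of $\theta$. It suffices to show that the resulting mixture $\bar P_u$ has $\chi^2(\bar P_u,P_0^n)\le1/16$. Two orthogonal choices of $u$ then give mixtures within total variation $1/4$, while their subspaces are at distance $\sqrt2$.

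Let primes mark an independent draw, and put $\varrho=w^Tw'$. Define the matrix $H$ by
\[
\theta^TH\theta'=\E\{F_\theta(\Gamma_3^TZ)F_{\theta'}(\Gamma_3'^TZ)\}=\langle F_\theta,U_\varrho F_{\theta'}\rangle_P .
\]
By Mehler's formula, $U_\varrho$ multiplies the Hermite component of degree $l$ in $x_1$ by $\varrho^l$. For real $\theta$, we have $\|F_\theta\|_P\le C\mu\|\theta\|/\sqrt M$. Also $\varphi(x_1)F_\theta=\partial_1\{\varphi(x_1)A_\theta\}$ for a compactly supported $A_\theta$ with $\|A_\theta\|_P\le C\delta\mu\|\theta\|/\sqrt M$. In particular, $F_\theta$ has no component of degree zero in $x_1$, so $\|H\|\le C|\varrho|\mu^2/M$. Integration by parts also gives $\theta^TH\theta'=-\langle A_\theta,\partial_1U_\varrho F_{\theta'}\rangle_P$, and
\[
\|\partial_1U_\varrho\|=\sup_{l\ge1}\sqrt l\,|\varrho|^l\le|\varrho|(1-\varrho^2)^{-1/2}.
\]
Combining the two bounds,
\[
\|H\|\le C\mu^2\tau(\varrho)/M,\qquad\tau(\varrho)=|\varrho|\min\{1,\delta(1-\varrho^2)^{-1/2}\}.
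\]

For independent sign vectors, $\E\exp(x\theta^TH\theta')\le\exp\{\min(|x|M\|H\|,\,x^2M\|H\|^2/2)\}$. Therefore
\begin{equation}\label{chi}
1+\chi^2=\E\{1+\sinh(1)\sinh(v^Tv')\,\theta^TH\theta'\}^n\le\E\exp\{CN|v^Tv'|\,\tau(w^Tw')\}.
\end{equation}
Since $N\le cd$, one of the following cases holds with $c'$ as small as we wish. The cases involving mode 3 arise only if $p_3>r_3$.

\begin{enumerate}
\item $N\le c'd_1$. Then the claim follows directly from (a).

\item $N\le c's_l\log p_l$ for $l=2$ or $3$. Let the first column in mode $l$ be constant on a uniformly random support $S$ of size $s_l'$, and fix the other column. For $y\ge0$, expanding over subsets of $S$ gives $\E(1+y)^{|S\cap S'|}\le(1+ys_l'/p_l')^{s_l'}$. We have $(s_l')^2/p_l'\le p_l^{-1/3}$. So \eqref{chi} is at most $\exp\{p_l^{-1/3}(p_l^{Cc'}-1)\}$, which is below $17/16$ for small $c'$, uniformly in $p_l$.

\item $N\le c's_3\log(1/\delta)$ and $\delta<p_3^{-4}$. Fix $v$, and draw $w$ uniformly from the unit sphere on $s_3'\ge2$ fixed coordinates. Then $1-\varrho^2$ has the Beta$((s_3'-1)/2,1/2)$ law, so $\Pr(1-\varrho^2\le\delta)\le\delta^{(s_3'-1)/2}$. Outside this event, $\tau(\varrho)\le\sqrt\delta$. Using $s_3\le\delta^{-1/4}$, we bound \eqref{chi} by
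\[
e^{CN\sqrt\delta}+\delta^{(s_3'-1)/2}e^{CN}\le\exp\{Cc'\delta^{1/4}\log(1/\delta)\}+\delta^{1/4}.
\]
This is below $17/16$ when $c'$ and $\mu$ are small.
\end{enumerate}

\emph{Part (c).} Put $x=20n/M$. If $x>1/200$, then $m/n\le C$ and (a) applies. Otherwise fix $v$, and let $T=\Gamma_3^TZ$ consist of $r$ coordinates of $Z$. The other coordinates remain independent standard normal.

Independently declare each cube \emph{heavy} with probability $x$ and \emph{light} otherwise. Give heavy cubes intensity $1$ and light cubes intensity $x$. Let $T$ be uniform within each cube, with cube probabilities proportional to the intensities. Set $\theta_j=0$ on heavy cubes, keep random signs on light cubes, and use $F=C_2F_\theta$ in \eqref{tilt}. With probability at least $0.99$, there are at most $100Mx\le M/2$ heavy cubes. The light cubes then have total probability at least $1/202$. For a suitable constant $C_2$, this gives $\mu\le\|F\|_P\le C\mu$, so the distribution lies in $\mathcal P$.

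Suppose that each cube receives an independent Poisson number of observations, with mean equal to its intensity. The total intensity is at least $20n$, so there are at least $n$ observations with probability at least $0.99$. An estimator for $n$ i.i.d.\ observations can be applied to $n$ of them chosen at random. It thus suffices to obtain error probability $1/3$ in this experiment, averaged over the prior.

The cubes are now independent. A cube contains $j\ge1$ observations with probability at most $Cx/j!$. Cubes with $j\le1$ carry no information on $u$, since then $\pi_u=1$. For $j\ge2$, the conditional probability that the cube is light is $\vartheta_j\le ex^{j-1}\le1/2$. The conditional density of the responses is $1-\vartheta_j+\vartheta_j\pi_u\ge1/2$. By \eqref{even},
\[
\mathrm{KL}(\bar P_u,\bar P_{u'})\le CM\sum_{j\ge2}\frac x{j!}\,x^2C^j\mu^4\|u-u'\|^2\le C\frac{n^3\mu^4}{m^2}\|u-u'\|^2 .
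\]
Since $m\ge n\ge n\mu^2$, we have $n^3\mu^4/m^2\asymp Nn/m$. The packing argument of part (a), with $Nn/m$ in place of $N$, completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.}, 13.
\item Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.}, 74.
\item Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.}, 46.
\item Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{Proc. SODA}.
\item Chao, J. C. and Swanson, N. R. (2005). Consistent estimation with a large number of weak instruments. \emph{Econometrica}, 73.
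\item Dalalyan, A., Juditsky, A. and Spokoiny, V. (2008). A new algorithm for estimating the effective dimension-reduction subspace. \emph{J. Mach. Learn. Res.}, 9.
\item Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.}, 64.
\item Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.}, 280.
\item Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. \emph{Econometric Theory}, 18.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Li, K.-C. (2002). Genome-wide coexpression dynamics: theory and application. \emph{Proc. Natl. Acad. Sci. USA}, 99.
\item Li, L., Zeng, J. and Zhang, X. (2023). Generalized liquid association analysis for multimodal data integration. \emph{J. Amer. Statist. Assoc.}, 118, 1984--1996. arXiv:2008.03733.
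\item Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. \emph{Ann. Statist.}, 49.
\item Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. \emph{Found. Comput. Math.}, 19.
\item Nagler, T., Claeskens, G. and Gijbels, I. (2025). On dimension reduction in conditional dependence models. arXiv:2505.01052.
\item Newey, W. K. (1990). Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica}, 58.
\item Oliveira, R. I., Rico, Z. F. and Thompson, P. (2026). Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10.
\item Tang, R., Han, Y. and Zhang, A. R. (2026). Statistical and computational limits for cumulant tensor inference: a regime in which efficient detection is harder than efficient estimation. arXiv:2603.26029.
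\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Yang, D., Ma, Z. and Buja, A. (2016). Rate optimal denoising of simultaneously sparse and low rank matrices. \emph{J. Mach. Learn. Res.}, 17.
\item Zhang, A. and Han, R. (2019). Optimal sparse singular value decomposition for high-dimensional high-order data. \emph{J. Amer. Statist. Assoc.}, 114.
\end{list}

\end{document}
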